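# A polynomial time proper learner for arbitrary mixtures of $k$ multinomial logits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we show that a mixture of any fixed number $k$ of multinomial logit models on $n$ items can be learned *properly* in polynomial time. The learner sees independent choices from slates of at most $2k$ items. It returns a mixture of $k$ logits whose choice distribution is within $\varepsilon$ of the truth on every slate. We assume nothing about the mixing weights, the item weights, the separation of the components or their identifiability, and the slate size $2k$ cannot be lowered. Earlier polynomial time algorithms in this model were limited to two components, under further restrictions. Our method consists of two algorithms. The first fits mixtures on sets of constant size and extracts a short list of fragments of the true components. The second joins the fragments by finding a path in a layered graph. The paths of these graphs approximate all mixtures that explain the data, of which there can be exponentially many. As an application, a near-optimal assortment can be computed from choice data in polynomial time.

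**Contents.** 1 Glossary of notation · 2 Introduction · 3 Two algorithms for assembling a mixture · 4 Main results · 5 Discussion · 6 Proofs · A Some auxiliary results

## 1 Glossary of notation

The table lists the recurring symbols and the section in which each is introduced.

| Symbol | Meaning | Section |
|---|---|---|
| $n$, $k$ | numbers of items and components | 2 |
| $M=(w,a^1,\dots,a^k)$ | a $k$-mixture | 2 |
| $M(x\mid S)$ | probability of choosing $x$ from the slate $S$ | 2 |
| $d$ | largest $\ell_1$ error over all slates | 2 |
| $d_s$ | largest entrywise error over slates of size at most $s$ | 2 |
| $D$ | input table of choice frequencies | 3 |
| $T,b,C$ | constants depending only on $k$ | 3 |
| $\theta,\kappa,\delta,\gamma,h,\zeta,\eta$ | inverse polynomial tolerances | 3 |
| $v=(i,P,u)$, $a^v$ | a view, and the logit it defines | 3.1 |
| $M_B$, $\tilde D$ | local fit on a set $B$, and the table of fitted values | 3.1 |
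| $\mathcal L$ | list of views | 3.1 |
| $\sigma$, $G_\sigma$, $F_\sigma$ | a state, its increment and its running total | 3.2 |

## 2 Introduction

Inferring preferences from observed choices is a basic problem in machine learning and economics, with applications from recommendation to transport planning and retail (Train, 2009). A user is shown a *slate*, that is, a nonempty set $S\subseteq[n]$ of items, and picks one of them. The analyst wants to know which kinds of users there are and what each kind prefers.

The standard model of one kind of user is the multinomial logit, or *logit* for short (Luce, 1959). It has weights $a\in(0,\infty)^n$ and choice probabilities $a(x\mid S)=a_x/\sum_{l\in S}a_l$. A population with $k$ kinds of users is described by a *$k$-mixture*
$$M(x\mid S)=\sum_{j=1}^k w_j\,a^j(x\mid S),$$
where $w$ is a probability vector. Mixtures of logits can approximate every random utility model (McFadden and Train, 2000). Each observation comes from a fresh user, whose component is hidden. We measure errors by
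$$d(M,M')=\max_S\sum_{x\in S}|M(x\mid S)-M'(x\mid S)|,\qquad d_s(M,M')=\max_{|S|\le s,\ x\in S}|M(x\mid S)-M'(x\mid S)|.$$

A learner is *proper* if its output is itself a $k$-mixture. An improper predictor supplies neither user segments nor utilities. It also cannot be passed to the assortment optimization algorithms that need the components as input (Désir et al., 2022). Proper fitting is a nonconvex problem with about $kn$ unknowns, and in practice it is attacked by heuristics such as EM.

Rigorous work falls into two groups. The first uses the observation model above. A single logit can be learned in nearly linear time (Chierichetti et al., 2026). Chierichetti, Kumar and Tomkins (2018) reconstruct a mixture of two logits with equal mixing weights, and leave unequal weights and larger $k$ open. Tang (2020) treats two components with a known mixing weight, assuming identifiability and comparable item weights, and using slates of size $n-1$ and $n$. His open problems include learning from small slates and learning more than two components. Zhang et al. (2022) prove generic identifiability results for two components. The known algorithms for general random utility models use exponentially many queries (Chierichetti et al., 2024).

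The second group observes more about each user, such as several comparisons (Oh and Shah, 2014), a ranking (Zhao et al., 2016) or repeated choices (Hu et al., 2022). These data show which responses come from the same component. Single choices do not.

In this article, we give a polynomial time proper learner for every fixed $k$, with no condition on the mixture.

The main obstacle is that fits on small sets of items need not determine a global fit. For example, split the items into $n/2$ pairs and take $w=(1/2,1/2)$. Give pair $t$ the weights $\Lambda^{-t}(2,1)$ in one component and $\Lambda^{-t}(1,2)$ in the other. Exchanging the two components on any collection of pairs changes the choice probabilities by $O(1/\Lambda)$. So exponentially many different mixtures can be indistinguishable, and no learner can always recover the parameters. In general, the components may also order the items differently, and they may coincide at some scales and separate at others.

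Our first algorithm, List Extension And Pruning (LEAP), recovers how a component looks when its weights are measured against one pivot item. It rests on a weak form of identifiability that holds for all mixtures: such a picture is determined except at $O(k^3)$ coordinates.

Our second algorithm, Sequential Assembly of ViEws (SAVE), builds the $k$ components together, from their heaviest items to their lightest. An item may be placed early in one component and late in another. A dynamic program would therefore seem to need a record of how much of each item's probability has been explained so far. We show that this record can be computed from the current state and the data.

Several of our tools are borrowed. Clearing denominators in a sum of softmax ratios is standard; see Hsu and Xu (2026) and Kim and Kim (2026) for attention layers. Extension and pruning is used in population recovery (Dvir et al., 2012), and shifted grids go back to Hochbaum and Maass (1985). The inversion formula in SAVE is that of Block and Marschak (1960). Fiorini (2004) represents rankings as paths in the lattice of subsets, and Kloster et al. (2018) decompose a given flow into few paths by dynamic programming. The analogue of our theorem for mixtures of product distributions is due to Feldman et al. (2008).

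Section 3 describes the algorithms and Section 4 states the results. Section 5 discusses their limits. The proofs are in Section 6, with two elementary lemmas in Appendix A.

## 3 Two algorithms for assembling a mixture

Fix $k$, and let $n\ge2$ and $\varepsilon\in(0,1)$. The input is a table of rational numbers $D(x\mid S)\in[0,1]$, for $x\in S$ and $|S|\le 2k$. Put
$$T=16k^3,\qquad b=k^2(2T+1)+1,$$
and let $C=C(k)$ be the integer in Lemma 6.3. The tolerances are
$$\theta=\Big\lceil \frac{4n(2n)^{2k}3^{b+3}b}{\varepsilon}\Big\rceil^{-1},\qquad \kappa=3^{b+3}b\,\theta,\qquad \delta=\theta^2,$$
$$\gamma=\frac{\delta}{2bn},\qquad h=\frac{\gamma}{25},\qquad \zeta=\frac{h}{3n},\qquad \eta=\frac{\zeta^{2C}}{3C(2b)^{2k}}. \tag{1}$$
Each is at least $(\varepsilon/n)^{O_k(1)}$. Both $1/\gamma$ and $1/h$ are integers, and
$$4n(2n)^{2k}\kappa\le\varepsilon. \tag{2}$$
Let $\mathcal W$ be the set of probability vectors of length $k$ whose entries are multiples of $\gamma$. We write $U+x$ for $U\cup\{x\}$.

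### 3.1 LEAP: a listing algorithm

The *profile* of a logit $a$ at a pivot $i$ is the vector $p$ with $p_l=a_l/(a_l+a_i)$. LEAP lists approximate profiles and converts them to the following form.

**Definition 3.1.** A *view* is a triple $v=(i,P,u)$ with $i\in P\subseteq[n]$, $u\in(0,1]^n$ and $u_i=1$. It defines a logit $a^v$, with $a^v_l=1/u_l$ for $l\in P$ and $a^v_l=u_l$ for $l\notin P$. Two views are *$\xi$-close* if they have the same $i$ and $P$, and $\|u-u'\|_\infty\le\xi$.

A permutation $\pi$ *sorts* $a$ if $a_{\pi(1)}\ge\dots\ge a_{\pi(n)}$. In that case the *$t$-th view* of $(a,\pi)$ is
$$i=\pi(t),\qquad P=\{\pi(1),\dots,\pi(t)\},\qquad u_l=\min\{a_l/a_i,\ a_i/a_l\}.$$
For this view, $a^v=a/a_i$.

An exact view thus determines the logit. An approximate view is informative only about items whose weight is not too far from that of the pivot.

> **Algorithm 1. LEAP: List Extension And Pruning.**
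>
> 1. **Local fits.** For each nonempty $B\subseteq[n]$ with $|B|\le b$, search the net of Lemma A.2 for a $k$-mixture $M_B$ on $B$ that is within $2\eta$ of every entry of $D$ with $S\subseteq B$. If there is none, report failure. Set $\tilde D(x\mid S)=M_S(x\mid S)$ for $|S|\le b$.
>
> 2. **Coding.** Carry out Steps 2–4 for every pivot $i$ and every shift $s\in\{0,h/n,\dots,(n-1)h/n\}$. The *code* of a logit with profile $p$ at $i$ is the word $(\lfloor (p_l+s)/h\rfloor)_{l\ne i}$ over $\Sigma=\{0,\dots,1/h\}$. For $I\subseteq[n]\setminus\{i\}$, call $z\in\Sigma^I$ *admissible* if, for every $U\subseteq I$ with $|U|<b$, the code of some component of $M_{U+i}$ differs from $z$ in at most $T$ coordinates of $U$.
>
> 3. **Extension and pruning.** Start from the empty word and add the coordinates of $[n]\setminus\{i\}$ one at a time. At each step try all symbols and keep the admissible words.
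>
> 4. **Conversion to views.** For each complete admissible word $z$, set $\hat p_l=hz_l$ for $l\ne i$, and $\hat p_i=1/2$. Let
> $$u_l=\max\{h,\chi(\hat p_l)\},\qquad \chi(y)=\frac{\min\{y,1-y\}}{\max\{y,1-y\}}.$$
> For all $\alpha,\beta\in\{\hat p_1,\dots,\hat p_n,\infty\}$, form
> $$P=\{l:\hat p_l\ge\alpha\}\cup\{l\le i:\hat p_l\ge\beta\}.$$
> If $i\in P$, add $(i,P,u)$ to the list $\mathcal L$.

The components of different local fits are never matched with one another. Admissibility only asks that some component of each fit be nearly right.

### 3.2 SAVE: a sequential algorithm

Fix $w\in\mathcal W$. A *state at level $t$* is a tuple $\sigma=(v_1,\dots,v_k)$ of views $v_j=(i_j,P_j,u^j)\in\mathcal L$ with $|P_j|=t$ for all $j$. We attach two tables to it, indexed by the pairs $x\in S$ with $|S|\le2k$. Below, $\|\cdot\|$ is the largest absolute entry of such a table.

The *increment* is the probability contributed by the current pivots:
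$$G_\sigma(x,S)=\sum_{j:\,i_j=x}w_j\,a^{v_j}(x\mid S).$$

The *running total* $F_\sigma(x,S)$ estimates the probability contributed by all components with $x\in P_j$. To define it, divide the components into three sets:
$$J_0=\{j:u^j_x>\theta\},\qquad J_+=\{j\notin J_0:x\in P_j\},\qquad J_-=\{j\notin J_0:x\notin P_j\}.$$
In these components $x$ is, respectively, comparable to the pivot, much heavier, and much lighter.

If $j\in J_+$ and $j'\in J_-$, then $P_j$ and $P_{j'}$ are different sets of the same size. So we can let $l(j,j')$ be the smallest element of $P_{j'}\setminus P_j$. It is not $x$. Put
$$Y=(S\setminus\{x\})\cup\{l(j,j'):j\in J_+,\ j'\in J_-\},\qquad \mathcal V=\{V\subseteq Y: V\subseteq P_j\text{ for some }j\in J_+\}.$$
Since $|Y|+1\le 2k+k^2\le b$, the residual
$$R(U)=\tilde D(x\mid U+x)-\sum_{j\in J_0}w_j\,a^{v_j}(x\mid U+x)$$
is defined for every $U\subseteq Y$. We set
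$$F_\sigma(x,S)=\sum_{j\in J_0:\,x\in P_j}w_j\,a^{v_j}(x\mid S)+\sum_{\substack{V\in\mathcal V\\ V\cap S=\emptyset}}\ \sum_{V'\subseteq V}(-1)^{|V\setminus V'|}R(Y\setminus V'). \tag{3}$$

Finally, a view $(i',P',u')$ *follows* $(i,P,u)$ if $i'\notin P$, $P'=P+i'$ and, with $\lambda=u_{i'}$,
$$|u_l-\lambda u'_l|\le3\delta\quad(l\notin P),\qquad |u'_l-\lambda u_l|\le3\delta\quad(l\in P). \tag{4}$$

> **Algorithm 2. SAVE: Sequential Assembly of ViEws.**
>
> 1. **Graphs.** For each $w\in\mathcal W$, build a directed graph on the states, a source and a sink, with these edges:
>    - from the source to a level $1$ state $\sigma$, if $\|F_\sigma-G_\sigma\|\le\kappa$;
>    - from $\sigma$ to $\sigma'$, if $v'_j$ follows $v_j$ for every $j$ and $\|F_{\sigma'}-F_\sigma-G_{\sigma'}\|\le\kappa$;
>    - from a level $n$ state $\sigma$ to the sink, if $\|\tilde D-F_\sigma\|\le\kappa$.
>
> 2. **Search.** Find a *complete path*, that is, a path from source to sink, in one of the graphs. If there is none, report failure.
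>
> 3. **Output.** Let $(i_j(t),P_j(t),u^j(t))$ be the $j$-th view at level $t$ of the path. Set
> $$\hat a^j_{i_j(1)}=1,\qquad \hat a^j_{i_j(t+1)}=u^j(t)_{i_j(t+1)}\cdot\hat a^j_{i_j(t)}.$$
> Return $\hat M=(\hat w,\hat a^1,\dots,\hat a^k)$, where $\hat w$ is the vector $w$ of that graph.

Along a complete path, $t\mapsto i_j(t)$ is a permutation. Hence each $\hat a^j$ is a well defined logit, and this permutation sorts it.

## 4 Main results

### 4.1 Results on LEAP

The first result says that $\mathcal L$ contains approximations to all views of a slight modification of the true mixture.

**Theorem 4.1 (Listing).** *For fixed $k$, LEAP runs in time polynomial in $n$, $1/\varepsilon$ and the bit size of $D$. Suppose that a $k$-mixture $M=(w,a^1,\dots,a^k)$ satisfies $d_{2k}(M,D)\le\eta$. Then LEAP does not fail. Moreover, there are a $k$-mixture $\bar M=(\bar w,\bar a^1,\dots,\bar a^k)$ with $\bar w\in\mathcal W$, and permutations $\pi_j$ sorting $\bar a^j$, such that:*

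1. *$d_b(\bar M,\tilde D)\le\delta$;*
2. *for all $j$ and $t$, some view in $\mathcal L$ is $\delta$-close to the $t$-th view of $(\bar a^j,\pi_j)$;*
3. *$\|\bar w-w\|_\infty\le\gamma$, and $d_n(\bar a^j,a^j)\le n^2\gamma$ whenever $w_j\ge\zeta$.*

### 4.2 Results on SAVE

Our main theorem is deterministic.

**Theorem 4.2 (Proper fitting).** *For fixed $k$, LEAP followed by SAVE runs in time polynomial in $n$, $1/\varepsilon$ and the bit size of $D$.*

1. *For any table $D$, every complete path yields a $k$-mixture $\hat M$ with $d_{2k}(\hat M,D)\le\varepsilon$.*
2. *If a $k$-mixture $M$ satisfies $d_{2k}(M,D)\le\eta$, then a complete path exists, and every complete path yields $d(\hat M,M)\le\varepsilon$.*
3. *For every such $M$, some complete path yields $\|\hat w-w\|_\infty\le\varepsilon$, and $d(\hat a^j,a^j)\le\varepsilon$ for all $j$ with $w_j\ge\varepsilon$.*

A failure therefore certifies that no $k$-mixture is within $\eta$ of the table. Part 3 says that the graphs, which have polynomial total size, approximate every explanation of the data component by component. By the example in Section 2, no list of polynomially many mixtures can do this.

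**Corollary 4.1 (Proper learning).** *Fix $k$, let $M$ be any $k$-mixture, and let $\rho\in(0,1)$. Observe $\lceil\log(2n^{2k}/\rho)/(2\eta^2)\rceil$ independent choices from each slate of size at most $2k$. In time $(n/\varepsilon)^{O_k(1)}\operatorname{polylog}(2/\rho)$ one can then compute a $k$-mixture $\hat M$ such that $d(\hat M,M)\le\varepsilon$ with probability at least $1-\rho$.*

The slates are fixed in advance. Since the output is proper, it also recovers the parameters to whatever accuracy they are determined by knowing $M$ within distance $\varepsilon$.

For an application, let item $n$ stand for making no purchase, and give the other items prices $c_l\in[0,1]$. The revenue of an assortment $S\subseteq[n-1]$ is $\sum_{l\in S}c_lM(l\mid S+n)$. For an explicitly given mixture of a fixed number of logits, maximizing revenue under a bound on $|S|$ has a fully polynomial time approximation scheme (Désir et al., 2022).

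**Corollary 4.2 (Assortments).** *From the observations of Corollary 4.1 one can compute, in polynomial time, an assortment that obeys a given size bound and whose revenue under $M$ is within $3\varepsilon$ of the optimum, with probability at least $1-\rho$.*

The last result shows that the slate size is optimal, and that with small slates the exponent must grow with $k$. It applies also to adaptive and improper learners.

**Proposition 4.1.** *For every $k$ there is $\varepsilon_k>0$ such that the following holds for all $n\ge2k$. If a learner uses slates of size at most $s\le n$ and achieves error $\varepsilon_k$ in $d$ with probability $2/3$ on every $k$-mixture, then $s\ge 2k$, and it needs $\Omega_k((n/s)^{2k-1})$ observations.*

## 5 Discussion

We have shown that the number of items is no obstacle to fitting a logit mixture with a fixed number of components. Nonconvex search is needed only on sets of constant size. The global problem, including its exponentially many symmetries, is then a reachability problem.

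The algorithms are not practical, and we report no experiments. The graphs have size $O_k(n^{O(k^5)}\varepsilon^{-O(k^4)})$. The sample size and the cost of the local fits also depend on $C(k)$. This constant is computable, but our proof does not bound it by a polynomial in $k$. Whether total time $(n/\varepsilon)^{\mathrm{poly}(k)}$ is achievable remains open.

Our tolerance for misspecification is the inverse polynomial $\eta$. We do not know whether a proper learner can compete with the best $k$-mixture when that mixture is at a constant distance from the data.

## 6 Proofs

### 6.1 Results on LEAP

We first show that small slates control large ones.

**Lemma 6.1.** *Any two $k$-mixtures satisfy $d_s(M,M')\le(2s)^{2k-1}d_{2k}(M,M')$ for all $s$. In particular, $d(M,M')\le(2n)^{2k}d_{2k}(M,M')$.*

*Proof.* Fix $x\in S$ with $|S|\le s$, and put $U_0=S\setminus\{x\}$. For $U\subseteq U_0$,
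$$g(U):=M(x\mid U+x)-M'(x\mid U+x)=\sum_{j=1}^{2k}\frac{c_j}{L_j(U)},\qquad L_j(U)=1+\sum_{l\in U}r_{jl}.$$
Here $c=(w,-w')$, and $r_{jl}>0$ is the ratio of the weights of $l$ and $x$ in the $j$-th of the $2k$ components.

Let $Q=\prod_jL_j$. Then $gQ$ is a polynomial of degree at most $2k-1$ in the indicator vector of $U$. Möbius inversion gives
$$g(U_0)Q(U_0)=\sum_{V\subseteq U_0,\ |V|\le2k-1}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}g(U)Q(U).$$
There are at most $(2|U_0|+1)^{2k-1}\le(2s)^{2k-1}$ terms. In each of them, $|g(U)|\le d_{2k}(M,M')$ and $0<Q(U)\le Q(U_0)$. Dividing by $Q(U_0)$ proves the first claim, and summing over $x$ proves the second. ∎

The next lemma is the weak form of identifiability. It allows infinite ratios, with $1/\infty=0$, so that we can later work on a compact parameter space.

**Lemma 6.2.** *Let $c_1,\dots,c_K\in\mathbb R$ and $r_1,\dots,r_K\in[0,\infty]^m$ satisfy*
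$$\sum_{j=1}^K\frac{c_j}{1+\sum_{l\in U}r_{jl}}=0\qquad\text{for all }U\subseteq[m]. \tag{5}$$
*If $c_1>0$, then for some $j$ with $c_j<0$, the vectors $r_j$ and $r_1$ differ in at most $2K^3$ coordinates.*

*Proof.* Deleting a coordinate preserves (5). We delete at most $2K^3$ coordinates and find a suitable $r_j$ that equals $r_1$ on the rest.

**(i) Infinite entries.** Let $Z_j$ be the set of surviving coordinates at which $r_j$ is infinite. As long as some ordered pair has $0<|Z_{j'}\setminus Z_j|<K$, delete the coordinates in that difference. Each ordered pair is used at most once, so at most $K^3$ coordinates are deleted. Afterwards every difference $Z_{j'}\setminus Z_j$ is empty or has at least $K$ elements.

Put $y_l=\mathbf 1\{l\notin U\}$, $y^Z=\prod_{l\in Z}y_l$, and $L_j=1+\sum_{l\notin Z_j}r_{jl}(1-y_l)$. The $j$-th term of (5) is $c_jy^{Z_j}/L_j$. Multiplying by $\prod_jL_j$ gives, on the Boolean cube,
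$$\sum_Z y^Z\Psi_Z=0,\qquad \Psi_Z=\sum_{j:\,Z_j=Z}c_j\prod_{j'\ne j}L_{j'}.$$

We claim that each term $y^Z\Psi_Z$ vanishes on the cube. Otherwise, choose $Z$ minimal under inclusion among the nonvanishing terms, and restrict to the face on which $y_l=1$ for all $l\in Z$. The term for $Z$ is zero off this face, so it is nonzero on it. Its multilinear expansion has degree at most $K-1$. Every other nonvanishing term has $Z'\not\subseteq Z$. All monomials in its multilinear expansion are therefore divisible by $y^{Z'\setminus Z}$ and have degree at least $K$. This contradicts the uniqueness of multilinear expansions.

Let $J=\{j:Z_j=Z_1\}$. The vectors $r_j$ with $j\in J$ agree on $Z_1$ and are finite at the other surviving coordinates. By the claim, (5) holds with the sum restricted to $J$, for every $U$ disjoint from $Z_1$.

**(ii) Finite entries.** Consider the columns $(r_{jl})_{j\in J}\in\mathbb R^J$ for surviving $l\notin Z_1$. As long as deleting fewer than $K^2$ columns lowers the dimension of their span, delete such columns. This happens at most $K$ times, so at most $K^3$ more coordinates are deleted. Let $E$ be the final span. Choosing greedily, we can find $K$ bases of $E$ among the remaining columns, on disjoint sets of coordinates.

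The polynomial
$$\Phi(z)=\sum_{j\in J}c_j\prod_{j'\in J\setminus\{j\}}(1+z_{j'})$$
vanishes at every subset sum of the remaining columns. Suppose its restriction to $E$ is nonzero, of degree $e$. Then $1\le e\le K-1$, since $\Phi(0)=0$. The $e$-fold finite difference of $\Phi$ at $0$ in directions $g_1,\dots,g_e\in E$ equals its $e$-th derivative in these directions, and this is a nonzero multilinear form on $E$. If each $g_t$ is taken from the $t$-th basis, the finite difference involves only subset sums, and so equals zero. A multilinear form that vanishes on a product of bases is zero, which is a contradiction. Hence $\Phi$ vanishes on $E$.

Choose $z\in E$ such that $z_j=z_{j'}$ only when coordinates $j$ and $j'$ agree on all of $E$. For small $t$ we have $\sum_{j\in J}c_j/(1+tz_j)=0$. Thus $\sum_{j\in J}c_jz_j^e=0$ for all $e\ge0$, and Vandermonde's determinant gives $\sum_{j\in J:\,z_j=z_1}c_j=0$. Since $c_1>0$, some $j\in J$ has $c_j<0$ and $z_j=z_1$. This $r_j$ equals $r_1$ at every surviving coordinate. ∎

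We make this quantitative with the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le c|f|$ for some positive integer $N$ and some constant $c$.

**Lemma 6.3.** *There is a positive integer $C=C(k)$ with the following property. Let $M,M'$ be $k$-mixtures on a set $B$ with $|B|\le b$, let $i\in B$, and let $\zeta\in(0,1)$. Suppose that $|M(i\mid S)-M'(i\mid S)|\le\zeta^{2C}/C$ whenever $i\in S\subseteq B$. Then for every component of $M$ of weight at least $\zeta$, there is a component of $M'$ such that their profiles at $i$ are within $\zeta$ in all but at most $T$ coordinates.*

*Proof.* Let $m=|B|-1$. For $p\in[0,1]^m$ and $U\subseteq[m]$, put
$$\varphi_U(p)=\Big(1+\sum_{l\in U}\frac{p_l}{1-p_l}\Big)^{-1},$$
with value $0$ if $p_l=1$ for some $l\in U$. This function is continuous and semialgebraic. If $p$ is the profile of $a$ at $i$, then $\varphi_U(p)=a(i\mid U+i)$.

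Consider the compact set of all probability vectors $w,w'$ and all $p^1,\dots,p^k,q^1,\dots,q^k\in[0,1]^m$. On it define
$$f=\max_U\Big|\sum_jw_j\varphi_U(p^j)-\sum_jw'_j\varphi_U(q^j)\Big|,\qquad g=\max_j\Big(w_j\min_{j'}\ \min_{|X|\le T}\ \max_{l\notin X}|p^j_l-q^{j'}_l|\Big),$$
where an empty maximum is $0$. Both are continuous and semialgebraic. Lemma 6.2 with $K=2k$ shows that $f=0$ implies $g=0$.

Since $g\le1$, the Łojasiewicz inequality gives one integer $C$ such that $g^C\le Cf$ for all $m<b$. Under the hypothesis, $g\le\zeta^2$. Dividing by $w_j\ge\zeta$ gives the conclusion. ∎

For a given $C$, the inequality $g^C\le Cf$ is a first order sentence over the reals. So a valid $C(k)$ can be found by quantifier elimination.

**Lemma 6.4.** *For each pivot, shift and index set $I$, there are at most $k(n|\Sigma|)^{2T}$ admissible words.*

*Proof.* Suppose that $k+1$ admissible words have pairwise Hamming distances greater than $2T$. For each pair, choose $2T+1$ coordinates at which the two words differ. The union $U$ of these coordinates has size at most $\binom{k+1}{2}(2T+1)<b$. By admissibility, two of the words are within distance $T$ on $U$ of the same component of $M_{U+i}$. This is a contradiction.

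A maximal family with pairwise distances greater than $2T$ therefore has at most $k$ members. Every admissible word is within distance $2T$ of one of them, and a ball of that radius has at most $(1+|I||\Sigma|)^{2T}\le(n|\Sigma|)^{2T}$ elements. ∎

*Proof of Theorem 4.1.* There are at most $n^b$ local fits, each found in polynomial time by Lemma A.2. A restriction of an admissible word is admissible, so Step 3 finds every admissible word. Lemma 6.4 bounds all the intermediate lists. This proves the claim about running time.

Now suppose $d_{2k}(M,D)\le\eta$. By Lemma A.2, every local fit exists. It is within $3\eta$ of $M$ on slates of size at most $2k$, so Lemma 6.1 and (1) give
$$|M_B(x\mid S)-M(x\mid S)|\le\zeta^{2C}/C\le\zeta\qquad(x\in S\subseteq B). \tag{6}$$
Fix a component $a=a^j$ with $w_j\ge\zeta$.

**(i) Profiles.** Let $p$ be the profile of $a$ at a pivot $i$. Distinct shifts are at least $h/n=3\zeta$ apart modulo $h$. So for each $l\ne i$, at most one shift puts $p_l+s$ within $\zeta$ of $h\mathbb Z$. There are $n$ shifts and $n-1$ coordinates, so some shift does this for no coordinate.

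For that shift, any number within $\zeta$ of $p_l$ receives the same symbol as $p_l$. By (6) and Lemma 6.3, the code of $a$ is admissible. Step 4 therefore processes a vector $\hat p$ with $\|\hat p-p\|_\infty\le h$. The function $\chi$ is $4$-Lipschitz, and $\chi(p_l)=\min\{a_l/a_i,a_i/a_l\}$. Hence the resulting vector $u$ satisfies
$$\big|u_l-\min\{a_l/a_i,\ a_i/a_l\}\big|\le4h\quad\text{for all }l. \tag{7}$$

**(ii) Near ties.** Sort $a$ and consider the consecutive ratios, which lie in $(0,1]$. Cut the sorted list at every ratio that is at most $1-\gamma$, and call the pieces *tiers*. Define $\bar a$ by replacing all the other ratios with $1$. Let $\pi$ list the tiers from heaviest to lightest, and list each tier in increasing order of item index. Then $\pi$ sorts $\bar a$.

The ratio of a lighter weight to a heavier one is a product of consecutive ratios, so passing from $a$ to $\bar a$ changes it by at most $n\gamma$. By Lemma A.1(a),
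$$|\bar a(x\mid S)-a(x\mid S)|\le|S|\,n\gamma. \tag{8}$$

**(iii) Prefixes.** Let $i=\pi(t)$, and take $p$ and $\hat p$ from (i). For $l$ in the tier of $i$ we have $a_l/a_i\in[1/2,2]$, because $n\gamma\le1/2$. Across either boundary of this tier, the ratio $a_l/a_i$ changes by a factor of at least $1/(1-\gamma)$. It follows that $p_l$ changes by at least $\gamma/12>2h$ across each boundary.

So one threshold $\alpha$ on $\hat p$ selects exactly the tiers above that of $i$, and another threshold $\beta$ selects these together with the tier of $i$. For this pair, Step 4 produces $P=\{\pi(1),\dots,\pi(t)\}$. By (7), the listed view is $(4h+n\gamma)$-close to the $t$-th view of $(\bar a,\pi)$, and $4h+n\gamma\le\delta$.

**(iv) The mixture.** For each $j$ with $w_j\ge\zeta$, let $(\bar a^j,\pi_j)$ be as above. There is at least one such $j$, since $\zeta\le1/k$. For each remaining index, use a copy of one of these pairs. Round $w$ to $\bar w\in\mathcal W$ with $\|\bar w-w\|_\infty\le\gamma$.

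Parts 2 and 3 follow from (iii) and (8). By (6) and (8),
$$d_b(\bar M,\tilde D)\le\zeta+k\zeta+bn\gamma+k\gamma\le2bn\gamma=\delta.$$
The four terms come from the local fits, the replaced components, the near ties and the rounding of $w$. This proves part 1. ∎

### 6.2 Results on SAVE

The proof of Theorem 4.2 has two parts. We show that every complete path gives a good fit, and then that the true mixture gives a complete path.

**Proposition 6.1.** *Consider any complete path. For all $j$ and $t$, its $j$-th view at level $t$ is $3n\delta$-close to the $t$-th view of $(\hat a^j,i_j(\cdot))$. Moreover, $d_{2k}(\hat M,D)\le3n\kappa$.*

*Proof.* Fix $j$ and drop it from the notation. Let $\hat u(t)$ be the vector in the $t$-th view of $\hat a$, and put $\lambda_t=u(t)_{i(t+1)}\in(0,1]$. For the item $l=i(s)$ we have $u(s)_l=\hat u(s)_l=1$, and
$$\hat u(t)_l=\lambda_t\hat u(t+1)_l\quad(t<s),\qquad \hat u(t+1)_l=\lambda_t\hat u(t)_l\quad(t\ge s).$$
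By (4), the numbers $u(t)_l$ satisfy the same recursions up to an error of $3\delta$. Since $\lambda_t\le1$, induction on $|t-s|$ gives $|u(t)_l-\hat u(t)_l|\le3\delta|t-s|$. This proves the first claim.

Let $\sigma(1),\dots,\sigma(n)$ be the states of the path. Each item is the pivot of each component exactly once. Applying Lemma A.1(b) at the pivots gives
$$\Big\|\sum_{t=1}^nG_{\sigma(t)}-\hat M\Big\|\le6kn\delta.$$
When we add the conditions on the $n+1$ edges, the running totals cancel, leaving
$$\Big\|\sum_{t=1}^nG_{\sigma(t)}-\tilde D\Big\|\le(n+1)\kappa.$$
Finally, $\|\tilde D-D\|\le2\eta$ and $6kn\delta+(n+1)\kappa+2\eta\le3n\kappa$. ∎

The next proposition explains why the states need no memory of earlier levels.

**Proposition 6.2.** *Let $\bar M$ and $\pi_1,\dots,\pi_k$ be as in Theorem 4.1, and work in the graph for $\bar w$. Let $\sigma$ be a state whose $j$-th view is $\delta$-close to the $t$-th view of $(\bar a^j,\pi_j)$, for every $j$. Define*
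$$\bar F_t(x,S)=\sum_{j:\ x\in\{\pi_j(1),\dots,\pi_j(t)\}}\bar w_j\,\bar a^j(x\mid S).$$
*Then $\|F_\sigma-\bar F_t\|\le\kappa/3$.*

*Proof.* Fix $x\in S$ and use the notation of (3). Let $\bar u^j$ be the vector in the exact $t$-th view of $(\bar a^j,\pi_j)$.

**(i) Components in $J_0$.** For these, $\min\{u^j_x,\bar u^j_x\}\ge\theta-\delta\ge\theta/2$. By Lemma A.1(b),
$$|a^{v_j}(x\mid U+x)-\bar a^j(x\mid U+x)|\le2b\delta/\theta=2b\theta\qquad(U\subseteq Y).$$
So the first sum in (3) is within $2b\theta$ of the contribution of $J_0$ to $\bar F_t(x,S)$. Since $d_b(\bar M,\tilde D)\le\delta$, we also get
$$|R(U)-\bar R(U)|\le3b\theta,\qquad\text{where }\ \bar R(U)=\sum_{j\in J_+\cup J_-}\bar w_j\,\bar a^j(x\mid U+x).$$
The double sum in (3) has at most $3^b$ terms. Replacing $R$ by $\bar R$ changes it by at most $3^{b+1}b\theta$.

**(ii) The double sum.** For component $j$, give each item $l$ an independent exponential clock of rate $\bar a^j_l$. The first clock to ring in a slate is distributed as the choice of $\bar a^j$. Let $V_j$ be the set of items of $Y$ that ring before $x$. Then
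$$\bar a^j\big(x\mid (Y\setminus V')+x\big)=\mathbb P(V_j\subseteq V'),\qquad \bar a^j(x\mid S)=\mathbb P(V_j\cap S=\emptyset).$$
By Möbius inversion, the double sum with $\bar R$ in place of $R$ equals
$$\sum_{j\in J_+\cup J_-}\bar w_j\,\mathbb P(V_j\in\mathcal V,\ V_j\cap S=\emptyset). \tag{9}$$

**(iii) Separating $J_+$ from $J_-$.** For $j\notin J_0$ we have $\bar u^j_x\le\theta+\delta\le2\theta$.

Let $j\in J_+$. An item $l\notin P_j$ is no heavier than the pivot, so it rings before $x$ with probability at most $\bar a^j_l/\bar a^j_x\le\bar u^j_x$. Thus, with probability at least $1-2b\theta$, we have $V_j\subseteq P_j$ and hence $V_j\in\mathcal V$.

Let $j'\in J_-$. An item $l\in P_{j'}$ is no lighter than the pivot, so it rings after $x$ with probability at most $\bar u^{j'}_x$. Thus, with probability at least $1-2b\theta$, we have $V_{j'}\supseteq P_{j'}\cap Y$. In that event $V_{j'}$ contains $l(j,j')\notin P_j$ for every $j\in J_+$, and hence $V_{j'}\notin\mathcal V$.

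It follows that (9) is within $2b\theta$ of $\sum_{j\in J_+}\bar w_j\bar a^j(x\mid S)$, which is the rest of $\bar F_t(x,S)$. The total error is at most $(3^{b+1}+4)b\theta\le\kappa/3$. ∎

*Proof of Theorem 4.2.* There are at most $(1/\gamma+1)^k$ graphs, each with at most $|\mathcal L|^k+2$ vertices. Each table has at most $n^{2k}$ entries, and all computations are with rationals of polynomial bit length. Together with Theorem 4.1, this gives the running time. Part 1 follows from Proposition 6.1 and (2).

Now let $d_{2k}(M,D)\le\eta$, and take $\bar M$ from Theorem 4.1. For each $t$, choose a state $\sigma(t)$ whose views are $\delta$-close to the exact $t$-th views. We check that these states form a complete path in the graph for $\bar w$.

Consecutive exact views satisfy (4) with error zero. All the quantities in (4) lie in $[0,1]$, so perturbing each by $\delta$ causes an error of at most $3\delta$. Thus each view follows its predecessor.

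Next, $\bar F_0=0$ and $\bar F_n=\bar M$. Lemma A.1(b), applied at the pivots, gives
$$\|\bar F_t-\bar F_{t-1}-G_{\sigma(t)}\|\le2k\delta\le\kappa/3.$$
By Proposition 6.2, the edge from the source and all the middle edges are present. So is the edge to the sink, because $\|\tilde D-F_{\sigma(n)}\|\le\delta+\kappa/3$.

For any complete path, Proposition 6.1 gives $d_{2k}(\hat M,M)\le3n\kappa+\eta\le4n\kappa$. Lemma 6.1 and (2) then give $d(\hat M,M)\le\varepsilon$. This proves part 2.

For part 3, use the path just constructed, for which $\hat w=\bar w$. By Proposition 6.1, the $t$-th views of $(\hat a^j,\pi_j)$ and $(\bar a^j,\pi_j)$ are $(3n+1)\delta$-close. Every item is a pivot at some level, so Lemma A.1(b) gives $d_n(\hat a^j,\bar a^j)\le n(3n+1)\delta$. If $w_j\ge\varepsilon$, then $w_j\ge\zeta$, and Theorem 4.1 yields
$$d(\hat a^j,a^j)\le n\big(n(3n+1)\delta+n^2\gamma\big)\le5n^3\delta\le\varepsilon.\qquad∎$$

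*Proof of Corollary 4.1.* Let $D$ be the table of empirical frequencies. It has at most $n^{2k}$ entries. By Hoeffding's inequality and a union bound, $d_{2k}(M,D)\le\eta$ with probability at least $1-\rho$. Apply Theorem 4.2. ∎

*Proof of Corollary 4.2.* If $d(\hat M,M)\le\varepsilon$, the revenues of any assortment under the two mixtures differ by at most $\varepsilon$. Revenues are at most $1$, so the approximation scheme applied to $\hat M$ loses at most $\varepsilon$. The total loss is at most $3\varepsilon$. ∎

### 6.3 Lower bounds

*Proof of Proposition 4.1.* We use logits of the form $(1,r,\dots,r)$, as Zhao et al. (2016) do for rankings. On a slate without item $1$, the choice is uniform. On a slate with item $1$ and $y$ other items, item $1$ has probability $1/(1+ry)$, and the others share the rest equally. So for two mixtures of such logits, the total variation distance on a slate is the difference in the probability of item $1$.

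Consider first the partial fraction expansion
$$\frac{y(y-1)\cdots(y-2k+2)}{\prod_{m=1}^{2k}(1+my)}=\sum_{m=1}^{2k}\frac{c_m}{1+my}.$$
The numerator is negative at every pole, so the $c_m$ are nonzero and alternate in sign. Setting $y=0$ shows that they sum to zero. Normalizing the positive and the negative coefficients gives two $k$-mixtures. They agree on all slates of size at most $2k-1$, and at $y=2k-1$ they differ by a positive amount depending only on $k$. Hence $s\ge2k$ if $\varepsilon_k$ is small enough.

Next take $r=m/(n-1)$ with mixing weight $4^{1-k}\binom{2k-1}{m-1}$, for $m=1,\dots,2k$. The odd $m$ form one $k$-mixture and the even $m$ form another. With $z=y/(n-1)$, their difference is
$$4^{1-k}\sum_{m=1}^{2k}\binom{2k-1}{m-1}\frac{(-1)^{m-1}}{1+mz}=\frac{4^{1-k}(2k-1)!\,z^{2k-1}}{\prod_{m=1}^{2k}(1+mz)}.$$
On the full slate this equals $4^{1-k}/(2k(2k+1))$, so for small $\varepsilon_k$ the learner must tell the two mixtures apart. On slates of size at most $s$ it is at most $(2k-1)!\,(s/n)^{2k-1}$.

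Couple the two runs of the learner one observation at a time. After $N$ observations they differ with probability at most $N(2k-1)!\,(s/n)^{2k-1}$. This probability must be at least $1/3$. ∎

## A Some auxiliary results

**Lemma A.1 (Perturbation).**

*(a) For logits $a,a'$ and $x\in S$,*
$$|a(x\mid S)-a'(x\mid S)|\le\sum_{l\in S\setminus\{x\}}\Big|\frac{a_l}{a_l+a_x}-\frac{a'_l}{a'_l+a'_x}\Big|.$$

*(b) If the views $v=(i,P,u)$ and $v'=(i,P,u')$ are $\xi$-close, then*
$$|a^v(x\mid S)-a^{v'}(x\mid S)|\le\frac{|S|\,\xi}{\min\{u_x,u'_x\}}.$$
*At the pivot $x=i$, the bound is $|S|\,\xi$.*

*Proof.* (a) Write $r_l=a_l/a_x$ and $p_l=r_l/(1+r_l)$, so that $a(x\mid S)=(1+\sum_{l\in S\setminus\{x\}}r_l)^{-1}$. Its derivative with respect to $p_l$ has absolute value
$$\frac{(1+r_l)^2}{(1+\sum_{l'\in S\setminus\{x\}}r_{l'})^2}\le1.$$

(b) If $l$ and $x$ are both in $P$ or both outside it, then $a^v_l/(a^v_l+a^v_x)$ is $u_l/(u_l+u_x)$ or one minus this. Otherwise it is $1/(1+u_lu_x)$ or one minus this. The gradients in $(u_l,u_x)$ have $\ell_1$ norms $1/(u_l+u_x)$ and $(u_l+u_x)/(1+u_lu_x)^2\le1$, respectively. Both are at most $1/u_x$. Integrate along the segment from $u$ to $u'$ and apply (a). ∎

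**Lemma A.2 (A net for local fits).** *For $|B|\le b$, one can list $(2/\eta)^{O_k(1)}$ rational $k$-mixtures on $B$ such that every $k$-mixture on $B$ is within $\eta$ of one of them in $d_b$.*

*Proof.* Let $N=\lceil(b^2+k)/\eta\rceil$. Describe each component by a sorting permutation and its consecutive ratios, which lie in $(0,1]$. Round these ratios up to multiples of $1/N$. Every product of consecutive ratios, and hence every pairwise choice probability, changes by at most $b/N$. By Lemma A.1(a), every choice probability changes by at most $b^2/N$. Rounding $w$ to a probability vector with entries in $\mathbb Z/N$ adds at most $k/N$. There are at most $(b!)^k(N+1)^{kb}$ rounded mixtures. ∎
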